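# The sequential cost of Newton-type methods for bound-constrained equations under error bound conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levenberg–Marquardt methods converge quadratically under a constrained error bound if they solve a quadratic program per iteration. We ask whether a few linear systems can do the same work. We count sequential *stages*. In one stage a method that knows all the data may perform $N\ge n$ algebraic operations of degree $N$ in parallel, for instance solve a linear system, and may branch on signs. Suppose that results carry random relative errors of size $2^{-p}$. We prove that reaching residual $\varepsilon$ with probability $1/2$ takes $\Omega(\min\{n,\log(1/\varepsilon)\}/\log(Np))-O(1)$ stages. This holds for linear equations in $n$ nonnegative unknowns with $\ell_1$ error bound constant 6, and for semismooth equations whose generalized Jacobians are within $1/4$ of the identity. For the linear class, an active-set Levenberg–Marquardt method attains the bound up to logarithmic factors. In exact arithmetic, with one nonrational operation per stage, a deterministic step that is short and superlinear throughout a neighborhood of a boundary solution needs $\Omega(\sqrt{n/\log N})-O(1)$ stages.

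*MSC:* 65H10; 65K05; 65Y20; 68Q17; 90C33

*Keywords:* Bound-constrained equation; Semismooth equation; Levenberg–Marquardt method; Error bounds; Superlinear convergence; Lower bounds

## 1. Introduction

We study the cost of solving

$$H(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $H$ takes values in $\mathbb R^m$. The solution set $X^*$ may contain nonisolated points and may lie on the boundary of $\Omega$. The usual substitute for nonsingularity is the constrained error bound $\operatorname{dist}(x,X^*)\le\kappa\|H(x)\|$ for feasible $x$ near a solution $x^*$.

For smooth $H$, Kanzow, Yamashita and Fukushima [11] obtained quadratic convergence under this condition with one quadratic program per iteration. The LP-Newton method [9] uses a linear program instead. The projected method of [11] needs only a linear system, but its quadratic rate requires an error bound at infeasible points too. Under the constrained bound, a linear rate is known [4].

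Zhu [20] proposed an affine scaling interior method in order to replace the quadratic program by one linear system. His analysis rests on two estimates for the new iterate $x^+$:

$$\|x^+-x\|=O(\operatorname{dist}(x,X^*)),\qquad \operatorname{dist}(x^+,X^*)=O(\operatorname{dist}(x,X^*)^{3/2}).\tag{1.2}$$

It assumes that $x^*$ is nondegenerate for $\min_\Omega\frac12\|H\|^2$. The gradient of this function vanishes at a zero of $H$, so the assumption places $x^*$ in the interior. The question remains whether some better scaling, active-set rule or line search achieves the same aim when bounds are active.

Existing lower bounds do not settle this. Evaluation bounds such as [19] say nothing about affine $H$, which one evaluation reveals. The bounds of [1] concern methods that follow a particular path. We therefore allow a method to know all the data and to be randomized, and we count only its sequential stages (Definition 2.1). An iteration of a standard Newton-type method takes $O(1)$ stages of polynomial width $N$. We prove three results.

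- **Lower bound (Theorem 3.3).** At precision $p$, and for $T$ up to order $n/\log(Np)$, no method reduces the residual below $(Np)^{-O(T)}$ in $T$ stages, except with probability $2/N$. The test problems have absolute constants, in the $\ell_1$ norm for the linear family and in the Euclidean norm for the semismooth one. So convergence is at best linear, with ratio $(Np)^{-O(1)}$, for that many stages.
- **Upper bound (Theorem 3.5).** Normalized systems $Ax=b$, $x\ge0$ with a known $\ell_1$ error bound constant $O(1)$ can be solved to residual $\varepsilon$ in $O(\log^2 n\cdot\min\{n,\log(1/\varepsilon)\})$ stages, in the same arithmetic.
- **Local estimates (Theorem 4.2).** In exact arithmetic, with one nonrational operation per stage, a deterministic step satisfying (1.2) for polynomial systems under the error bound needs $\Omega(\sqrt{n/\log N})-O(1)$ stages. Hence no fixed number of iterations of Zhu's type gives (1.2) at the boundary in all dimensions.

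The closest earlier work is Mulmuley's [12]. For parallel machines without bit operations, he turns $2^k$ parametric breakpoints into a time bound of order $\sqrt k$. Section 4 adapts that counting. Theorem 3.3 removes the square root in rounded arithmetic, admits arbitrary algebraic operations, and applies to the approximate solution of well-conditioned problems. Its proof subdivides and truncates Taylor series at each stage, an idea taken from Yomdin's work on volume growth [18]. The test systems use the folding construction of Ben-Tal and Nemirovski [5], which also underlies [16,17]. The upper bound fixes variables by proximity, following Tardos [15]; see also [8]. Those works use condition numbers of the matrix, whereas we need an error bound only for the given right-hand side. For nonisolated semismooth problems, Charisopoulos and Davis [7] give a superlinear step with $n$ successive linear systems under a uniform semismoothness condition.

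Section 2 defines the class of methods and states the algorithm. Section 3 proves the lower and upper bounds, and Section 4 treats the local estimates.

*Notations*: $\|\cdot\|$ is the Euclidean norm, $\operatorname{dist}_1$ is the $\ell_1$ distance, and $\log$ has base 2. We write $x_+$ and $x_-$ for the positive and negative parts of $x$, and $A_B$ for the columns of $A$ indexed by $B$.

## 2. Algorithm

**Definition 2.1.** A *staged method of width* $N\ge\max\{n,4\}$ keeps a list of real numbers, initially the data of the problem. In each stage it appends at most $N$ numbers. Each of them is a real root $w$ of an equation

$$P(z,w)=0,$$

where $z$ is the list at the start of the stage and $P$ is a real polynomial of total degree at most $N$. The root is specified by its rank among the distinct real roots. If there is no such root, or if $P(z,\cdot)\equiv0$, the result is 0.

The *record* is the sequence of signs of the appended numbers. The polynomials, the ranks and the choice of list entries to output may depend arbitrarily on the record so far and on a random seed.

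At *precision* $p\ge1$ the stored number is $w(1+\delta)$. The errors $\delta$ are independent and uniform on $[-2^{-p},2^{-p}]$.

**Remark 1.** By Cramer's rule, a linear system of order $n$ takes one stage when $N$ is a suitable polynomial in $n$. Norms, eigenvalues, projections onto $\Omega$, ratio tests, sorting, and a line search with polynomially many trial steps take $O(1)$ stages. So does the evaluation of a polynomial map of degree less than $N$, composed with the min or Fischer–Burmeister function. Thus the iterations of [20], of projected Levenberg–Marquardt methods, of semismooth Newton methods [14] and of standard interior-point methods take $O(1)$ stages on the problems below.

**Remark 2.** A method that is correct for all errors $|\delta|\le2^{-p}$, as in the standard model of floating-point arithmetic [10], is correct for random errors. Our model is more generous, since it rounds only the final result of a linear solve. It excludes access to individual bits. Sequential scalar work counts toward the number of stages.

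For the linear problem we write $r(x)=\|Ax-b\|_1$ and make two assumptions.

**Assumption (A1).** $H(x)=Ax-b$ and $\Omega=\mathbb R^n_+$, with $m\le n$. The absolute column sums of $A$ are at most 3, and $\|b\|_1\le1$.

**Assumption (A2).** $X^*\neq\emptyset$, and $\operatorname{dist}_1(x,X^*)\le\kappa\,r(x)$ for all $x\ge0$, with a known $\kappa\ge1$.

The algorithm keeps a point $x\ge0$ and a bound $\rho\ge r(x)$. A *halving step*, constructed in Lemma 3.4, replaces $\rho$ by $\rho/2$ and moves $x$ by at most $2\kappa\rho$ in the $\ell_1$ norm.

**Algorithm**

**Initialization step**

Choose $\varepsilon\in(0,1/2)$. Set $M=100n\kappa$, $x=0$, $\rho=1$ and $B=\emptyset$. Stop and return $x$ as soon as $\rho\le\varepsilon$.

**Main step**

1. If $x_i\ge8\kappa\rho$ for some $i\notin B$, go to step 4.
2. Let $x^\circ$ be $x$ with the components outside $B$ set to zero, and let $h=Ax^\circ-b$. Put $\mu_j=2^{-j}M^{-2}$ and $\eta_j=2^{-j}M\rho$ for $j=0,1,\dots$, up to the first $j$ with $3\sqrt n\,\eta_j\le\varepsilon$. Solve in parallel
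$$(A_B^{\mathrm T}A_B+\mu_jI)d_j=-A_B^{\mathrm T}h,\qquad h_j=h+A_Bd_j.\tag{2.1}$$
Take the first $j$ with $\|h_j\|\ge\eta_j$, or the last $j$ if there is none. Set $\eta=\eta_j$, $x\leftarrow x^\circ+d_j$ (with $d_j$ extended by zeros) and $\rho\leftarrow3\sqrt n\,\eta$.
3. Take halving steps until $\rho\le\eta/M$.
4. Choose $i\notin B$ with $x_i\ge8\kappa\rho$. Take $\lceil\log(6M^2)\rceil$ halving steps, add $i$ to $B$, and go to step 1.

The quantities $\rho$, $\eta$ and $B$ are functions of the record, so they carry no rounding error.

## 3. Convergence analysis

We begin with the test problems. Fix $k\ge1$, put $c_i=4^{-i}$, and let

$$\Theta=\Big\{\theta=\sum_{i=1}^k\tau_ic_i\ \Big|\ \tau_i=\pm1\Big\},\qquad\tau_0=1.$$

The linear system has $n=2k$ unknowns $x=(y,y')\ge0$:

$$\begin{aligned}
&y_1-y_1'=c_1\theta,\\
&y_i-y_i'-\tfrac14(y_{i-1}+y'_{i-1})=-c_ic_{i-1},\qquad 2\le i\le k,\\
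&\textstyle\sum_{i=1}^k(y_i+y_i')=\tfrac12\big(\theta^2+\sum_{i=1}^kc_i^2\big).
\end{aligned}\tag{3.1}$$

For odd $n$, append the equation $x_n=0$. The semismooth system has $n=k$ unknowns:

$$G_1(x)=x_1-c_1\theta=0,\qquad G_i(x)=x_i-\tfrac14|x_{i-1}|+c_ic_{i-1}=0,\quad2\le i\le k.\tag{3.2}$$

In both cases the data are polynomials of degree at most 2 in $\theta$.

**Lemma 3.1.** *Let $\theta\in\Theta$ and $1\le\ell\le k$.*

(a) *System (3.1) has a unique solution and satisfies* (A1)–(A2) *with $\kappa=6$. If $x\ge0$ and $r(x)\le16^{-\ell}/4$, then $\operatorname{sign}(y_i-y_i')=\tau_{i-1}\tau_i$ for $i\le\ell$.*

(b) *All generalized Jacobians of $G$ are within $1/4$ of $I$, and $G$ has a zero $x^*$ with $\|x-x^*\|\le\frac43\|G(x)\|$ for all $x$. If $\|G(x)\|\le16^{-\ell}/4$, then $\operatorname{sign}x_i=\tau_{i-1}\tau_i$ for $i\le\ell$.*

**Proof.** Put $a_0=\theta$ and $a_i=|a_{i-1}|-c_i$. By induction, $a_i=\tau_i\sum_{j>i}\tau_jc_j$. Hence $a_k=0$, and $x_i^*=c_ia_{i-1}$ satisfies

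$$\operatorname{sign}x_i^*=\tau_{i-1}\tau_i,\qquad|x_i^*|\ge\tfrac23\,16^{-i}.\tag{3.3}$$

The vector $x^*$ solves (3.2), and $|x_i-x_i^*|\le\frac14|x_{i-1}-x_{i-1}^*|+|G_i(x)|$, where the first term on the right is absent for $i=1$. The error bound in (b) follows, and with (3.3) it gives the signs. The claim about the Jacobians is immediate.

Summing the identities $a_i^2=a_{i-1}^2-2c_i|a_{i-1}|+c_i^2$ gives $2\sum|x_i^*|=\theta^2+\sum c_i^2$. Therefore $(x^*_+,x^*_-)$ solves (3.1). Assumption (A1) is clear.

Let $x=(y,y')\ge0$ have residuals $r_1,\dots,r_k$ in the first $k$ equations and $r_0$ in the last. Put

$$e_i=y_i-y_i'-x_i^*,\qquad s_i=y_i+y_i'-|x_i^*|,\qquad s_0=0.$$

Then $e_i=s_{i-1}/4+r_i$ and $\sum s_i=r_0$. Since $y_i+y_i'\ge|y_i-y_i'|$, we also have $s_i\ge-|e_i|$. Thus

$$\|s\|_1=r_0+2\|s_-\|_1\le|r_0|+2\|e\|_1\le\tfrac12\|s\|_1+2r(x).$$

It follows that $\|s\|_1\le4r(x)$ and $\|e\|_1\le2r(x)$. The $\ell_1$ distance from $x$ to $(x^*_+,x^*_-)$ is $\sum\max\{|e_i|,|s_i|\}\le6r(x)$. The signs follow from (3.3) and $\|e\|_1\le2r(x)$. □

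An approximate solution therefore reveals the digits $\tau_i$. The next lemma shows that a stage can extract only

$$g=\lceil18\log(Np)\rceil$$

of them.

A *cell of level* $j$ consists of the points of $\Theta$ with given $\tau_1,\dots,\tau_j$. Its *center* is $\sum_{i\le j}\tau_ic_i$. The cell lies within $c_j/3$ of its center, and distinct centers of level $j$ are at least $2c_j$ apart.

**Lemma 3.2.** *Let a staged method of width $N\ge k$ and precision $p$ run for $T$ stages on data that are polynomials of degree at most 2 in $\theta$. Let $\theta$ be uniform on $\Theta$, and let $Tg\le\ell\le k$. Then any function of the record and the seed equals $(\tau_1,\dots,\tau_\ell)$ with probability at most $2^{Tg-\ell}+1/N$.*

**Proof.** Put $D=5N^3+p$. Since $D\le6N^3p$ and $N\ge4$, we have $2^g\ge40N^6D^2$.

*Step 1: one stage on one cell.* Fix the seed. Suppose that, on a cell of level $j\le k-g$, the record is constant and every list entry equals a real polynomial in $\theta$ of degree at most $D$. Each equation of the next stage then has the form

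$$F(\theta,w)=\sum_{i=0}^Nf_i(\theta)w^i=0,\qquad\deg f_i\le ND.$$

If $F\equiv0$, the result is 0. Otherwise, mark the complex zeros of every $f_i\not\equiv0$. If $F$ involves $w$, let $F_0$ be the product of its distinct irreducible factors that involve $w$. Mark also the zeros of the resultant of $F_0$ and $\partial_wF_0$ with respect to $w$, a nonzero polynomial of degree at most $2N^2D$. Over the whole stage, at most $4N^3D$ points are marked.

Put $R=c_{j+g}$. Call a subcell of level $j+g$ *bad* if its center is within $4NDR$ of a marked point, and *good* otherwise. Each marked point makes at most $4ND+1$ subcells bad. The fraction of bad subcells is therefore at most

$$20N^4D^2\,2^{-g}\le1/(2N^2).\tag{3.4}$$

Let $\theta_0$ be the center of a good subcell. On the disc $|\theta-\theta_0|<4NDR$, the distinct roots of $F(\theta,\cdot)$ are holomorphic functions that never meet. By conjugation, a root that is real at one real point is real on the whole real diameter. So the number and order of the real roots are constant there.

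The result of the operation is thus either 0 throughout the subcell or the value of one holomorphic root $\varphi\not\equiv0$. Such a $\varphi$ has no zero in the disc. Indeed, either $f_0$ has no zero there, or $f_0\equiv0$ and $w\equiv0$ is another root.

We next bound the variation of $\varphi$ on the smaller disc $|\theta-\theta_0|\le R$. Factoring each $f_i\not\equiv0$ into linear terms shows that

$$\tfrac12\le\big(1-\tfrac1{4ND}\big)^{ND}\le\Big|\frac{f_i(\theta)}{f_i(\theta_0)}\Big|\le\big(1+\tfrac1{4ND}\big)^{ND}\le2.$$

The terms $f_i\varphi^i$ sum to zero, so the two of largest modulus differ by a factor of at most $N$. Hence $\log|\varphi(\theta)|$ lies within $\log(4N)$ of one of the numbers

$$\frac1{i-i'}\log\Big|\frac{f_{i'}(\theta_0)}{f_i(\theta_0)}\Big|,\qquad i>i',\quad f_if_{i'}\not\equiv0.$$

There are at most $N^2$ of these. The range of $\log|\varphi|$ is connected, so its length is at most $2N^2\log(4N)\le4N^3$.

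Let $\psi$ be the Taylor polynomial of $\varphi$ at $\theta_0$ of degree $D$. It has real coefficients. On the subcell we have $|\theta-\theta_0|\le R/3$, and Cauchy's estimates give

$$|\psi(\theta)-\varphi(\theta)|\le3^{-D}2^{4N^3}|\varphi(\theta)|\le2^{-p-N^3}|\varphi(\theta)|.\tag{3.5}$$

In particular, $\psi$ has constant sign on the subcell.

*Step 2: an auxiliary run.* Fix the seed and all errors $\delta$. Starting from the cell of level 0, modify each stage as follows. Abort if $\theta$ lies in a bad subcell. Otherwise pass to that subcell, and store $\psi(\theta)(1+\delta)$ in place of $\varphi(\theta)(1+\delta)$.

The hypothesis of Step 1 is then preserved, with the same $D$. By (3.4) and $T\le N$, the run aborts with probability at most $1/(2N)$. If it does not abort, its record depends only on $\tau_1,\dots,\tau_{Tg}$. So the probability that it completes and yields the correct $\ell$ digits is at most $2^{Tg-\ell}$. Both bounds survive averaging over the seed and the errors.

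*Step 3: comparison with the true run.* Let $U$ be uniform on $[1-2^{-p},1+2^{-p}]$, and let $|\xi|\le2^{-p-N^3}$. Comparing endpoints shows that the laws of $U$ and $(1+\xi)U$ are at total variation distance at most $3\cdot2^p|\xi|\le3\cdot2^{-N^3}$.

By (3.5), we can couple the two runs, with the same $\theta$ and seed, one stored number at a time. They store identical numbers until an abort, except with probability $3NT\,2^{-N^3}\le1/(2N)$. Adding the three probabilities proves the lemma. □

**Theorem 3.3.** *Apply a staged method of width $N$, precision $p$ and $T$ stages to (3.1) or (3.2), with $\theta$ uniform on $\Theta$. Call it successful if it returns $x\ge0$ with $r(x)\le\varepsilon$, or $x$ with $\|G(x)\|\le\varepsilon$, respectively. Put*

$$\ell=\min\{k,\lfloor\log_{16}(1/(4\varepsilon))\rfloor\}.$$

*Then the probability of success is at most $2^{(T+1)g-\ell}+1/N$. In particular:*

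(a) *a method that succeeds with probability at least $1/2$ on each instance has*
$$T\ge\frac{\ell-2}{\lceil18\log(Np)\rceil}-1;$$

(b) *if $(T+2)g\le k$ and $\varepsilon=(Np)^{-77(T+2)}$, the probability of success is at most $2/N$.*

**Proof.** We may assume $(T+1)g\le\ell$, since otherwise the bound is trivial. Add one stage that forms the numbers $y_i-y_i'$, or $x_i$, from the output. Rounding preserves their signs. By Lemma 3.1, on success these signs determine $\tau_1,\dots,\tau_\ell$. Lemma 3.2 now gives the bound.

Statement (a) follows because $1/N\le1/4$. In (b), the inequality $16^g\le(Np)^{76}$ gives $\ell\ge(T+2)g$, and $2^{-g}\le1/N$. □

The precision enters only through $\log p$. Thus the bound remains $n^{1-o(1)}$ for $\varepsilon=16^{-n}$ even when the width and the number of bits are $2^{n^{o(1)}}$.

We turn to the upper bound. Below, $C$ is a sufficiently large absolute constant, $p\ge C\log(M/\varepsilon)$, and the errors $|\delta|\le2^{-p}$ are arbitrary.

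**Lemma 3.4.** *Assume* (A1)–(A2). *Let $x\ge0$, $\|x\|_1\le M^4$, $r(x)\le\rho$ and $\varepsilon<\rho\le M^2$. In $O(\kappa^2\log(2n))$ stages of width $O(n)$ one can compute $x'\ge0$ with $r(x')\le\rho/2$ and $\|x'-x\|_1\le2\kappa\rho$.*

**Proof.** On the ball $\|d\|_1\le\kappa\rho$ consider the convex function

$$f(d)=\|A(x+d)-b\|_1+3\|(x+d)_-\|_1.$$

By (A2), it vanishes at some point $d^*$ of the ball. The signs of $A(x+d)-b$ and $x+d$ determine a subgradient whose entries have modulus at most 6.

We use multiplicative weights on the $2n$ vertices $v$ of the ball. Start with equal weights, and put $\beta=1/(48\kappa)$ and $J=\lceil\beta^{-2}\ln(2n)\rceil$. In round $s$, let $d^s$ be the weighted mean of the vertices and let $q^s$ be the subgradient at $d^s$. Multiply the weight of $v$ by $1-\beta\langle q^s,v\rangle/(6\kappa\rho)$.

For losses in $[-1,1]$, this rule has average regret at most $\beta+\ln(2n)/(\beta J)\le2\beta$ over $J$ rounds [2, Theorem 2.1]. The average $\bar d$ of the $d^s$ therefore satisfies

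$$f(\bar d)\le\frac1J\sum_s\langle q^s,d^s-d^*\rangle\le12\beta\kappa\rho=\rho/4.$$

The point $x'=(x+\bar d)_+$ has $r(x')\le f(\bar d)$ and $\|x'-x\|_1\le\kappa\rho$. Each round takes $O(1)$ stages.

With rounding, the signs are still exact, so $q^s$ is a subgradient at the stored $d^s$. The stored weights differ from the exact weights for the same losses by factors between $(1-2^{-p})^J$ and $(1+2^{-p})^J$. The two bounds on $x'$ therefore change by $O(2^{-p}(J\kappa\rho+\|x\|_1))$, which is at most $\rho/4$. □

**Theorem 3.5.** *Assume* (A1)–(A2), *and let $p\ge C\log(M/\varepsilon)$. For all errors $|\delta|\le2^{-p}$, the Algorithm returns $x\ge0$ with $r(x)\le\varepsilon$ after at most $n+1$ main steps. It has width $O(n\log(M/\varepsilon))$ and uses $O(\kappa^2n\log(2n)\log M)$ stages. Halving steps alone reach the same accuracy in $O(\kappa^2\log(2n)\log(1/\varepsilon))$ stages.*

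**Proof.** The last statement follows from Lemma 3.4. For the others, we show that each main step starts with

$$x\ge0,\qquad r(x)\le\rho,\qquad x_i\ge6M^2\rho\quad(i\in B).\tag{3.6}$$

This holds initially. Fix a main step, and let $\rho$ denote its starting value. Note that consecutive halving steps starting from a bound $\rho'$ move $x$ by at most $4\kappa\rho'$.

The estimates below also show that a completed main step at least halves $\rho$, and that within a main step $\|x\|_1$ grows by at most $M^3\rho$. Inductively, then, $\|x\|_1\le2M^3$ and every residual bound is at most $M^2$, so Lemma 3.4 applies.

*Step 2.* Here $\|h\|\le\rho+24n\kappa\rho\le M\rho$. From (2.1),

$$A_B^{\mathrm T}h_j=-\mu_jd_j,\qquad\mu_j\|d_j\|^2=\langle h-h_j,h_j\rangle\le M\rho\|h_j\|.\tag{3.7}$$

Since $h_j=\mu_j(A_BA_B^{\mathrm T}+\mu_jI)^{-1}h$, the norms $\|h_j\|$ are nonincreasing and at most $\eta_0$. The chosen index thus has $\|h_j\|\le2\eta$, and (3.7) gives $\|d_j\|\le2M^2\rho$. Hence $\hat x=x^\circ+d_j\ge0$ by (3.6).

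Each component of $x^\circ+d_j$, and each test quantity $\|h_j\|^2-\eta_j^2$, is a rational function of degree $O(n)$ in the list. So the tests are exact and $\hat x$ is rounded only once. Since $\eta>\varepsilon/(6\sqrt n)$, the stored point is within $\eta/3$ of $\hat x$ in the $\ell_1$ norm. Its residual is therefore at most $3\sqrt n\,\eta$, as the Algorithm asserts.

If the Algorithm does not stop here, then $\|h_j\|\ge\eta$, and (3.7) gives

$$\|A_B^{\mathrm T}h_j\|^2\le\mu_jM\rho\|h_j\|=\eta\|h_j\|/M^2\le\|h_j\|^2/M^2.$$

Taking the inner product of $Av-b$ with $h_j/\|h_j\|$, we obtain

$$r(v)\ge\eta-\|v-\hat x\|/M\quad\text{for every }v\text{ supported on }B.\tag{3.8}$$

*Step 3.* Let it end with $(\tilde x,\tilde\rho)$. Then $\tilde\rho\le\eta/M\le\rho$ and $\|\tilde x-\hat x\|_1\le13\kappa\sqrt n\,\eta$.

Suppose that $\tilde x_i<8\kappa\tilde\rho$ for all $i\notin B$. Setting these components to zero gives a point $v$ with $r(v)\le25n\kappa\tilde\rho\le\eta/4$. But (3.8) gives $r(v)\ge0.87\eta$, a contradiction. So the index required in step 4 exists. In particular, if $B$ contains every index, the Algorithm stops before step 4.

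*Step 4.* Let it start with the bound $\tilde\rho\le\rho$ and end with $\rho_{\rm new}\le\tilde\rho/(6M^2)$. The chosen component remains at least $8\kappa\tilde\rho-4\kappa\tilde\rho\ge6M^2\rho_{\rm new}$. During the whole main step, each old component in $B$ moves by at most

$$2M^2\rho+13\kappa\sqrt n\,M\rho+4\kappa\rho\le3M^2\rho.$$

It therefore remains at least $3M^2\rho\ge6M^2\rho_{\rm new}$. This restores (3.6).

Every completed main step enlarges $B$ and uses $O(\log M)$ halving steps and $O(1)$ further stages. Step 2 has $O(\log(M/\varepsilon))$ indices $j$, which gives the width. □

Take $\kappa=6$, let $\log(1/\varepsilon)$ be at most polynomial in $n$, and let $N$ and $p$ be sufficiently large polynomials in $n$. Theorems 3.3 and 3.5 then place the optimal number of stages for the class (A1)–(A2) between

$$\Omega\Big(\frac{\min\{n,\log(1/\varepsilon)\}}{\log n}\Big)-O(1)\qquad\text{and}\qquad O\big(\log^2n\cdot\min\{n,\log(1/\varepsilon)\}\big).$$

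## 4. The local convergence

Local estimates such as (1.2) are stated in exact arithmetic, with constants that may depend on the problem in any way. We now treat that setting.

Call a staged method *exact* if it is deterministic, has no rounding errors, and in each stage uses at most one equation of degree greater than 1 in $w$. This allows arbitrary linear systems and one norm or other algebraic root per stage. It includes the iteration of [20], whose direction satisfies a linear system involving only the square of the scaling matrix.

**Lemma 4.1.** *Let an exact method of width $N$ run for $T$ stages on data that are polynomials of degree at most 2 in $\theta$. If $T\lceil(4T+1)\log N\rceil<k$, then two points of $\Theta$ produce the same record.*

**Proof.** Put $g'=\lceil(4T+1)\log N\rceil$. To a cell of level $j$ attach the open interval of radius $c_j$ about its center. The intervals of its subcells of level $j+g'$ are disjoint and lie in that interval.

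We show by induction that, after $t$ stages, there is a cell of level $tg'$ whose interval $I$ has two properties.

- The record is constant on $I$, and all list entries are analytic on $I$.
- The entries belong to a finite extension $K$ of $\mathbb C(\theta)$ consisting of meromorphic functions on $I$. Their poles are bounded by one effective divisor $\Delta$ of $K$ with $\deg\Delta\le2N^{4t}$.

For $t=0$ take $K=\mathbb C(\theta)$ and $\Delta=2\cdot\infty$.

Distinct points of $I$ define distinct places of $K$. Hence a polynomial of degree $s$ in the list entries either vanishes identically or has at most $s\deg\Delta$ zeros in $I$.

Consider an equation $F=\sum f_iw^i\not\equiv0$ of the next stage. Mark the zeros in $I$ of its highest and lowest coefficients that are not identically zero. If $F$ involves $w$, mark also the zeros of the first principal subresultant coefficient of $F$ and $\partial_wF$ that is not identically zero. This coefficient has degree at most $2N^2$ in the list entries.

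For $t<T$, the whole stage marks at most $4N^3\deg\Delta<N^{4T+1}\le2^{g'}$ points. So some subcell has an interval with no marked point.

On that interval the degree of $F$ in $w$ and its number of distinct complex roots are constant, by the subresultant criterion for the degree of a greatest common divisor [3, Chapter 4]. The roots are therefore continuous, disjoint and of constant multiplicity. They are analytic, since each is a simple root of a derivative of $F$. As in Lemma 3.2, the selected root is one analytic function, either identically zero or of constant sign.

Adjoining the new entries extends $K$ by degree at most $N$, because only one equation is nonlinear in $w$. Let $f$ be the highest coefficient of $F$ that is not identically zero. Comparing orders in $F=0$ shows that the poles of a root are bounded by $\operatorname{div}f+N\Delta$. This divisor is effective and has degree $N\deg\Delta$.

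Add these divisors to $\Delta$ and lift the sum to the new field. Its degree is at most $N(1+N^2)\deg\Delta\le N^4\deg\Delta$, which completes the induction. The final cell has level $Tg'<k$, so it contains at least two points. □

Fix $\gamma\in(0,1]$ and an integer $\nu>1/\gamma$. Write (3.1) as $Av=b(\theta)$, and define

$$H_\theta(t,v)=Av-t^\nu b(\theta),\qquad x=(t,v)\in\Omega=\mathbb R_+^{n},\quad n=2k+1.\tag{4.1}$$

By Lemma 3.1 and homogeneity, $\operatorname{dist}_1(x,X^*)\le6\|H_\theta(x)\|_1$ on all of $\Omega$. The map $H_\theta$ is polynomial, and $x^*=0$ is a nonisolated solution. The error bound and smoothness conditions of [11], and Assumption (A3) of [20], thus hold at $x^*$.

**Theorem 4.2.** *Let an exact method of width $N$ and $T$ stages map a point $x\in\operatorname{int}\Omega$ and the coefficients of $H_\theta$ to a point $x^+\in\Omega$. Suppose that for every $\theta\in\Theta$, as $x\to0$,*

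$$\|x^+-x\|=O(\operatorname{dist}(x,X^*)^\gamma),\qquad\operatorname{dist}(x^+,X^*)=o(\operatorname{dist}(x,X^*)).\tag{4.2}$$

*Then*

$$T\ge\frac12\sqrt{\frac{n-1}{2\log N}}-2.$$

**Proof.** Start at $x=(\lambda,\lambda^\nu,\dots,\lambda^\nu)$ and let $\lambda\downarrow0$. Then $\operatorname{dist}(x,X^*)=O(\lambda^\nu)$.

Write $x^+=(t^+,v^+)$. Since $\nu\gamma>1$, the first estimate in (4.2) gives $t^+=\lambda(1+o(1))$ and $x^+\to0$. The second gives $\|H_\theta(x^+)\|=o(\lambda^\nu)$. Hence the nonnegative vector $v^+/(t^+)^\nu$ has residual $o(1)$ in (3.1).

As $\Theta$ is finite, one value of $\lambda$ makes this residual at most $16^{-k}/4$ for every $\theta$. Fix that $\lambda$, and add a stage that forms the differences $y_i-y_i'$ from $v^+$. By Lemma 3.1, the record now determines $\theta$. Lemma 4.1 gives

$$k\le(T+1)\lceil(4T+5)\log N\rceil\le4(T+2)^2\log N.\qquad\square$$

**Remark 3.** Polynomially many exact stages suffice for (4.2). Suppose that $H'$ is locally Lipschitz and the constrained error bound holds. Let $d$ minimize

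$$\|H(x)+H'(x)d\|_1+\|H(x)\|_1\|d\|_1\quad\text{subject to }x+d\in\Omega.$$

Comparison with the step to a nearest solution shows that the minimum is $O(\operatorname{dist}(x,X^*)^2)$. The error bound then gives $\|d\|=O(\operatorname{dist}(x,X^*))$ and $\operatorname{dist}(x+d,X^*)=O(\operatorname{dist}(x,X^*)^2)$. This subproblem is a linear program. The recent preprint [13], which credits the first such algorithm to OpenAI, solves linear programs with real data in polynomially many arithmetic operations. None of our theorems depends on that result.

Theorem 4.2 concerns estimates that hold throughout a neighborhood, the form used in [9,11,20]. It does not exclude a cheap method whose individual sequences become superlinear after a delay. Theorem 3.3 shows that, in rounded arithmetic, any such delay can last for order $n/\log(Np)$ stages. For isolated regular zeros this is compatible with the classical local theory [6,14], whose neighborhoods can be exponentially small. We leave open whether the square root in Theorem 4.2 can be removed, and whether Theorem 3.3 holds for linear systems whose Euclidean constants are independent of $n$.

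## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140–178.

[2] S. Arora, E. Hazan, S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory Comput. 8 (2012) 121–164.

[3] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, Berlin, 2006.

[4] R. Behling, A. Fischer, G. Haeser, A. Ramos, K. Schönefeld, On the constrained error bound condition and the projected Levenberg–Marquardt method, Optimization 66 (2017) 1397–1411.

[5] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[6] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, Math. Oper. Res. 18 (1993) 227–244.

[7] V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

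[8] D. Dadush, B. Natura, L.A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, arXiv:2009.04942, 2020.

[9] F. Facchinei, A. Fischer, M. Herrich, An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, Math. Program. 146 (2014) 1–36.

[10] N.J. Higham, Accuracy and Stability of Numerical Algorithms, second ed., SIAM, Philadelphia, 2002.

[11] C. Kanzow, N. Yamashita, M. Fukushima, Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, J. Comput. Appl. Math. 172 (2004) 375–397.

[12] K. Mulmuley, Lower bounds in a parallel model without bit operations, SIAM J. Comput. 28 (1999) 1460–1509.

[13] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[14] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Programming 58 (1993) 353–367.

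[15] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986) 250–256.

[16] M. Telgarsky, Benefits of depth in neural networks, in: Proc. 29th Conference on Learning Theory, 2016, pp. 1517–1539.

[17] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.

[18] Y. Yomdin, Volume growth and entropy, Israel J. Math. 57 (1987) 285–300.

[19] N. Yudin, A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.

[20] D. Zhu, Affine scaling interior Levenberg–Marquardt method for bound-constrained semismooth equations under local error bound conditions, J. Comput. Appl. Math. 219 (2008) 198–215.
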